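# Arbitrary Conversations with Depth-bounded Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In depth-bounded public announcement logic (**DPAL**), an agent pays for each announcement it hears with part of its depth, and several announcements can achieve more than any single one. We ask whether one can decide, given a finite pointed model and a goal formula, if some sequence of true announcements makes the goal true. The speaker has no prescribed repertoire and may announce any formula.

For models in which every agent knows its own depth, we find the exact threshold: the problem is decidable when all depths are at most 2, and undecidable when they may reach 3. Undecidability holds with four agents. It holds for announcement-free goals that use the unbounded knowledge operator, and also for goals that use announcements and only the bounded operator.

The cause is the rule that the cost of an announcement is its modal depth. If the speaker may instead select any set of states at any cost, the problem is decidable on the same class of models, for all depths and all announcement-free goals.

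## 1 Introduction

What can a truthful speaker bring about by talking to a group of agents? In public announcement logic (PAL), this question is easy on finite models. Consecutive announcements compose into one, and one announcement restricts the model to a definable set of states, so it suffices to try each such set.

Arthaud and Rinard [3] introduced **DPAL** to describe listeners with limited reasoning depth. An agent hears an announcement only if its depth is at least the modal depth of the formula, which is then subtracted from its own. They observe that announcements no longer compose.

For example, let $a$ have depth 1 and $b$ depth 2, and let both be completely ignorant of two true facts $q$ and $r$. The speaker states $q$ in a sentence of depth 2, and then $r$ in a sentence of depth 1. Afterwards $b$ knows $q$ but not $r$, and $a$ knows $r$ but not $q$. No single announcement does this, because $b$ hears every first announcement that $a$ hears.

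We therefore study *attainability*: is there any sequence of true announcements after which a given goal holds (Section 2)? One might expect this to be decidable. Each agent hears only boundedly many announcements of positive depth, and nothing obliges the speaker to follow a program. We work throughout in the unambiguous depths setting of [3], where agents know their own depths but may be unsure of the depths of others.

We prove that attainability is undecidable for four agents of depth at most 3 (Section 3). The goal can be announcement-free and of modal depth 3 if it may use the operator $K^\infty$. Alternatively, it can avoid $K^\infty$ if it may contain announcements. The proof forces the speaker to follow a program by means of *decoys*. A decoy is a state that a cheap announcement cannot distinguish from a place where the speaker could cheat, but that the goal can recognize.

We then show that the bound 3 is optimal: for depths at most 2, attainability is decidable for any number of agents and any goal (Section 4).

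Finally, we consider a speaker who may select any set of states at any cost. For announcement-free goals, the problem is then decidable at all depths (Section 5). The undecidability is thus due to the double role of modal depth in **DPAL**: it determines both who hears a sentence and what the sentence can express.

**Related work.** Quantification over announcements was introduced in arbitrary public announcement logic [6]. Model checking that logic on finite models is PSPACE-complete [2]. Its satisfiability problem is undecidable [13], by a proof that, like ours, exploits the limits of what announcements can distinguish. Our problem has a given finite model, so it is a form of model checking. Quantification over all action models on arbitrary Kripke models is decidable [14].

Epistemic planning asks the analogous question for a finite repertoire of actions supplied with the input. It is undecidable [10, 4], even without postconditions and with preconditions of modal depth 1, as Achilleos [1] recently proved. Our simulation resembles his in building long chains and processing them with local tests. In those reductions, however, the program is written into the repertoire. Here the only actions are **DPAL** announcements, and all of them are available.

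Belardinelli and Rendsvig [8] study planning with finite attention budgets, and show that it is decidable when learning costs attention. Theorem 3.3 shows that finite budgets do not have this effect in **DPAL**. Bolander, Burigana and Montali [11] bound the reasoning depth of the planner rather than that of the listeners.

Our positive results use known tools: the description of iterated updates by histories [9], the use of automata in epistemic planning [5], and decision procedures for monadic second-order logic [12] and guarded fixpoint logic [7]. We know of no published work on quantifying over announcements in **DPAL**.

## 2 Conversations in depth-bounded public announcement logic

We first recall the logic. The sets of agents and atoms are finite.

**Definition 1** (**DPAL** [3]). The language $\mathcal L^\infty$ is given by
$$\varphi ::= q \mid E_a^k \mid P_a^k \mid \neg\varphi \mid \varphi\wedge\varphi \mid K_a\varphi \mid K_a^\infty\varphi \mid [\varphi]\varphi .$$
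The fragment $\mathcal L$ omits $K^\infty$, the fragment $\mathcal H^\infty$ omits announcements, and $\mathcal H$ omits both. The modal depth $d(\varphi)$ is defined as usual, with $d([\varphi]\psi)=d(\varphi)+d(\psi)$.

A model $M=(\mathcal S,\sim,V,d)$ is an **S5** model with a depth $d(a,s)\in\mathbb N$ for each agent and state. At $s$, the atom $E_a^k$ means $d(a,s)=k$ and $P_a^k$ means $d(a,s)\ge k$. The operator $K_a^\infty$ is the usual box for $\sim_a$, and $K_a\varphi$ means $P_a^{d(\varphi)}\wedge K_a^\infty\varphi$.

The model $M\mid\varphi$ has a state $(0,s)$ for every $s$, and a state $(1,s)$ for every $s$ satisfying $\varphi$. Both inherit the valuation and depths of $s$, except that at $(1,s)$ every depth that is at least $d(\varphi)$ is lowered by $d(\varphi)$. The relation of $a$ is the least equivalence that links $(i,s)$ to $(i,t)$ when $s\sim_a t$, and $(1,s)$ to $(0,s)$ when $d(a,s)<d(\varphi)$. The formula $[\varphi]\psi$ holds at $s$ if $\varphi$ fails at $s$ or $(M\mid\varphi,(1,s))\models\psi$.

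We write $\langle\varphi\rangle$ for $\neg[\varphi]\neg$ and $\Diamond_a$ for $\neg K_a^\infty\neg$. On arguments of modal depth 0, the operators $K_a$ and $K_a^\infty$ agree.

A model is **unambiguous** if $s\sim_a t$ implies $d(a,s)=d(a,t)$. *All models below are finite and unambiguous.* Updates preserve both properties.

**Definition 2.** A goal $\gamma$ is **attainable** from $(M,s)$ if there are $n\ge0$ and $\varphi_1,\dots,\varphi_n\in\mathcal L^\infty$ such that
$$(M,s)\models\langle\varphi_1\rangle\cdots\langle\varphi_n\rangle\gamma .$$
We call $\varphi_1,\dots,\varphi_n$ a **conversation**. The attainability problem has input $M,s,\gamma$.

The **kind** of a state consists of its valuation and the depths of all agents there. We also use a kind as the depth-0 formula describing it. The **content** of a class is the set of kinds of its members.

Two states are 0-bisimilar if they have the same kind. They are $(k+1)$-bisimilar if they have the same kind and, for each agent, every state in the class of either one is $k$-bisimilar to a state in the class of the other. Thus two states are 1-bisimilar exactly when they have the same kind and their classes have the same contents.

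The three lemmas of this section are proved in Appendix A.

**Lemma 2.1.** *Formulas of modal depth at most $k$ have the same truth value at $k$-bisimilar states. Conversely, every set of states of a model that is closed under $k$-bisimilarity is defined by a formula of modal depth exactly $k$.*

This lets us describe conversations without formulas.

**Definition 3.** A **move** of **price** $p\in\mathbb N$ selects a set $X$ of states that contains the actual state and is closed under $p$-bisimilarity. If $p=0$, the move deletes all states outside $X$. If $p>0$, we say that $a$ **hears** the move at $t$ when $d(a,t)\ge p$, and the move acts as follows.

- All existing states are kept. Each $t\in X$ at which some agent hears the move is **copied**. The copy has the valuation and depths of $t$, except that the agents who hear lose $p$.
- For each class $Y$ of an agent $a$, the copies of members of $Y$ form a new class if $a$ hears the move on $Y$. Otherwise they join $Y$.
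- If the actual state is copied, its copy becomes the actual state.

**Lemma 2.2.** *Announcing a true formula $\varphi$ has the same result, up to bisimulation, as the move of price $d(\varphi)$ that selects the states satisfying $\varphi$. Hence $\gamma$ is attainable if and only if some sequence of moves makes it true.*

Number the moves of a sequence $1,2,\dots$. Each state descends from an initial state $s$, its **origin**, by copies made at an increasing sequence $\eta$ of moves, its **history**. We denote it by $(s,\eta)$. The **view** of $a$ at this state is the subsequence of $\eta$ that $a$ heard along this line of descent.

**Lemma 2.3.** *The origin and the prices along the history determine the kind of a state, and which entries of the history belong to each view. Two states are $a$-equivalent if and only if their origins are $a$-equivalent and $a$ has the same view at both. The largest depth at a copy is strictly smaller than the largest depth at its original.*

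## 3 Undecidability at depth three

We first show that a speaker who obeys certain prohibitions can produce a designated state exactly when a given program halts. We then make the goal enforce the prohibitions.

A **queue program** consists of a finite alphabet $\Gamma$, a set of *reading* symbols in $\Gamma$, distinct symbols $w_1$ and $\mathsf{halt}$, and a function $F:\Gamma\times(\Gamma\cup\{\bot\})\to\Gamma$. It generates the sequence
$$w_{n+1}=\begin{cases}F(w_n,w_{h_n})&\text{if $w_n$ is reading,}\\ F(w_n,\bot)&\text{otherwise,}\end{cases}$$
where $h_n$ is the number of reading symbols among $w_1,\dots,w_n$. The program *halts* if $\mathsf{halt}$ occurs in this sequence. This is a form of queue automaton, and Appendix B gives the usual simulation.

**Lemma 3.1.** *The halting problem for Turing machines many-one reduces to halting for queue programs.*

Fix a queue program for the rest of this section.

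### 3.1 A disciplined speaker

The agents are $a,b,c,z$. Agent $z$ has depth 0 everywhere, and we write the depths of $(a,b,c)$ as a vector.

A **letter** is an atom $(x,r)$, where $x\in\Gamma$ is its *symbol* and $r\in\{\mathsf{new},\mathsf{wake},\mathsf{tail},\mathsf{head}\}$ is its *role*. A **letter state** satisfies one letter and no other propositional atom. A letter state, and its kind, are **regular** if the depth vector is one of $\delta_0,\dots,\delta_3$ in Table 1. Let $\Delta_i$ be the depth-0 formula that describes the letter states with vector $\delta_i$.

| Name | Depths | Copy at price 1 | Copy at price 2 | Copy at price 3 |
|---|---|---|---|---|
| seed | $\delta_0=(1,3,2)$ | $(0,2,1)$ | $(1,1,0)$ | $\delta_1$, heard by $b$ |
| slot | $\delta_1=(1,0,2)$ | $\delta_2$, heard by $a,c$ | $(1,0,0)$ | none |
| cell | $\delta_2=(0,0,1)$ | $\delta_3$, heard by $c$ | none | none |
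| mark | $\delta_3=(0,0,0)$ | none | none | none |

*Table 1: Regular states and the depths of their copies.*

The initial **workspace** has one seed for each letter, four slots with the letters of symbol $w_1$, and two marks with letters $(w_1,\mathsf{new})$ and $(w_1,\mathsf{wake})$. Its classes are as follows.

- For $a$ and for $c$, the seeds and slots form one class, and each mark is alone.
- For $b$, the seeds form one class. The other six states form a second class, the *initial row*.
- For $z$, there is one class.

By Table 1, there are two ways to make regular copies.

A **row step** copies some seeds at price 3. The copies are slots. They form a new $b$-class, called a **row**, and join the seeds' class for $a$ and for $c$.

A **cheap step** copies some slots and cells at price 1. The copies of slots are cells. They stay in their rows, and together they form a new $a$-class, called a **column**. The copies of cells are marks, which stay in the row and column of their originals. The $c$-class of a cell consists of the cells of its column.

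A column is **correct** if, for some $x\in\Gamma$, the set of letters of its cells is

- $\{(x,\mathsf{tail}),(x',\mathsf{new}),(x',\mathsf{wake})\}$, where $x$ is not reading and $x'=F(x,\bot)$; or
- $\{(x,\mathsf{tail}),(y,\mathsf{head}),(x',\mathsf{new}),(x',\mathsf{wake})\}$, where $x$ is reading and $x'=F(x,y)$.

All cells of a column are created together, so its correctness never changes.

A slot with letter $(x,r)$ is **permitted** if the slots of its row carry exactly the four letters of symbol $x$, and the slot condition in Table 2 holds. A cell with letter $(x,r)$ is **permitted** if its column is correct and the cell condition holds. A cell is also permitted if its row already has a mark with the same letter.

| Role | Slot condition | Cell condition |
|---|---|---|
| $\mathsf{new}$ | the row has no cell and no mark | none |
| $\mathsf{wake}$ | the row has no cell and no mark | the column has a $\mathsf{tail}$ mark |
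| $\mathsf{tail}$ | the row has a $\mathsf{new}$ mark and no $\mathsf{tail}$ cell | the row has a $\mathsf{head}$ mark |
| $\mathsf{head}$ | the row has a $\mathsf{wake}$ mark and no $\mathsf{head}$ cell | none |

*Table 2: Conditions for copying at price 1.*

The **profile** of a state is the tuple $(\kappa,C_a,C_b,C_c)$ of its kind and the contents of its classes for $a$, $b$ and $c$. Being permitted is a property of the profile, reading "row" as $C_b$ and "column" as $C_a$. It is therefore expressed by a formula $\Omega\in\mathcal H$ of modal depth 1.

A sequence of row steps and cheap steps is **disciplined** if each cheap step copies only permitted states and treats states with equal profiles alike. The speaker is never required to copy anything, and may create incomplete rows and incorrect columns.

**Lemma 3.2.** *Some disciplined sequence creates a mark with letter $(\mathsf{halt},\mathsf{new})$ if and only if the program halts.*

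*Proof.* Consider any disciplined sequence. A row has at most one slot with each letter, and by Table 2 each slot is copied at most once. The initial row never gets a $\mathsf{new}$ or $\mathsf{wake}$ cell. Hence the extra clause for cells only allows a cell to be copied again. The first copy of any cell requires a correct column and the cell condition.

Let $A_1,A_2,\dots$ be the correct columns in order of creation. Give the initial row *rank* 1, and give rank $n+1$ to the rows with a $\mathsf{new}$ or $\mathsf{wake}$ cell in $A_n$.

Just before $A_n$ is created, the rows of rank $n+1$ each consist of four slots, all with the same symbol. From then on, corresponding slots and cells of these rows have equal profiles, by induction on the steps. So rows of equal rank acquire the same cells and marks, in the same columns and at the same times. In particular, each row of rank $n+1$ has both a $\mathsf{new}$ and a $\mathsf{wake}$ cell in $A_n$.

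Only ranked rows can have $\mathsf{new}$ or $\mathsf{wake}$ marks, so only they can have $\mathsf{tail}$ or $\mathsf{head}$ cells. Each rank has its $\mathsf{tail}$ cells in at most one column, and likewise its $\mathsf{head}$ cells. We establish three claims.

*(i) The $\mathsf{tail}$ cells of $A_n$ belong to rank $n$.* Before $A_n$ is created, only ranks $1,\dots,n$ exist. By induction, each rank $j<n$ already has its $\mathsf{tail}$ cells in $A_j$. This leaves rank $n$.

*(ii) Among the correct columns with $\mathsf{head}$ cells, the $m$-th has those of rank $m$ only.* A $\mathsf{head}$ cell of rank $m+1$ requires an earlier $\mathsf{wake}$ mark in its row, which requires a $\mathsf{tail}$ mark in $A_m$. By (i), that requires a $\mathsf{head}$ mark of rank $m$, and thus a $\mathsf{head}$ cell of rank $m$ in an earlier correct column. So the ranks with $\mathsf{head}$ cells in correct columns form an initial segment, and their columns are strictly increasing.

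*(iii) Rows of rank $n$ have symbol $w_n$.* This holds for $n=1$. Suppose it holds up to $n$ and that $A_n$ exists. By (i), a column $A_j$ with $j\le n$ has $\mathsf{tail}$ symbol $w_j$, so it has $\mathsf{head}$ cells exactly when $w_j$ is reading. By (ii), the $\mathsf{head}$ symbol of $A_n$, if there is one, is $w_{h_n}$. Correctness then makes its $\mathsf{new}$ symbol $w_{n+1}$.

A mark with letter $(\mathsf{halt},\mathsf{new})$ lies in a ranked row. By (iii), it can exist only if the program halts.

For the converse, perform the following stage for $n=1,2,\dots$.

1. Copy the four seeds of symbol $w_{n+1}$.
2. Copy all permitted slots, leaving out the $\mathsf{head}$ slots if $w_n$ is not reading.
3. Copy all permitted cells, three times in succession.

Put $h_0=0$. Before stage $n$, the following invariant holds. There is one row of each rank $1,\dots,n$ and no other row. Every row has a $\mathsf{new}$ mark, and only rank $n$ lacks a $\mathsf{tail}$ cell. The ranks with $\mathsf{head}$ cells are $1,\dots,h_{n-1}$, and those with $\mathsf{wake}$ marks are $1,\dots,h_{n-1}+1$.

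Given the invariant, step 2 creates a correct column. The three rounds of step 3 supply the $\mathsf{new}$ and $\mathsf{head}$ marks, then any $\mathsf{tail}$ mark due, then any $\mathsf{wake}$ mark due. This restores the invariant. Stage $n$ therefore creates a mark with letter $(w_{n+1},\mathsf{new})$. ∎

### 3.2 Enforcing discipline

**Theorem 3.3** (Undecidability). *Attainability is $\Sigma^0_1$-complete, and hence undecidable, for finite unambiguous models with four agents and depths at most 3, and goals in $\mathcal H^\infty$ of modal depth 3.*

*Proof.* Conversations can be enumerated and checked, so the problem is in $\Sigma^0_1$. For hardness, we extend the workspace to a pointed model $(M,o)$ and give a goal that is attainable exactly when the program halts.

*The model.* Call a tuple $\tau=(\kappa,C_a,C_b,C_c)$ **forbidden** if

- $\kappa$ is the kind of a slot or a cell;
- for $e\in\{a,b,c\}$, the set $C_e$ contains $\kappa$ and consists of regular kinds that agree on the depth of $e$; and
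- $\tau$ is not a permitted profile.

There are finitely many such tuples. They include the profile of every non-permitted slot or cell that row steps and cheap steps can produce. Add the following states to the workspace.

- The actual state $o$. It has its own atom, also written $o$, and all its depths are 0.
- A **decoy** $x_\tau$ of kind $\kappa$ for each forbidden $\tau=(\kappa,C_a,C_b,C_c)$. For each $e\in\{a,b,c\}$, the $e$-class of $x_\tau$ consists of $x_\tau$ and one fresh state of each kind in $C_e$. These fresh states are called **props**.
- One further prop for each letter and each depth vector that is coordinatewise at most $\delta_0$, with that letter and vector.
- A **guard** $g_u$ for each prop $u$. It has its own atom, also written $g_u$, and depth vector $(0,0,1)$.

The workspace, the decoys and $o$ form one $z$-class, the **main class**. Each pair $\{u,g_u\}$ is a $z$-class. The guards and $o$ form one $b$-class. All classes not yet specified are singletons. The model is unambiguous, and $x_\tau$ has profile $\tau$.

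*The goal.* Let $\kappa_u$ be the kind of the prop $u$, and put $\mathsf{main}=\Diamond_z o$. The goal $\gamma$ is the conjunction of
$$\begin{aligned}
\mathsf{Halt}&=\Diamond_z\big(\Delta_3\wedge(\mathsf{halt},\mathsf{new})\big),\\
\mathsf{Regular}&=K_z(o\vee\Delta_0\vee\Delta_1\vee\Delta_2\vee\Delta_3),\\
\mathsf{Intact}&=\bigwedge_u\Diamond_b\big(g_u\wedge\Diamond_z\kappa_u\wedge K_z(g_u\vee\kappa_u)\big),\\
\mathsf{Clean}&=\neg\Diamond_z\bigvee_{i=1,2}\big(\Delta_i\wedge\Diamond_b\neg\mathsf{main}\wedge\Diamond_b(\mathsf{main}\wedge\Delta_{i+1})\big).
\end{aligned}$$
Its modal depth is 3.

Two facts hold for every sequence of moves. The state $o$ is never copied, so it remains the actual state. Every copy stays in the $z$-class of its original.

*If the program halts, then $\gamma$ is attainable.* Follow the stages in the proof of Lemma 3.2. For a row step, announce $o\vee(\mathsf{main}\wedge\chi)$, where the depth-0 formula $\chi$ describes the four seeds. Conjoin a tautology of modal depth 3 to set the price. For a cheap step, announce $o\vee(\mathsf{main}\wedge\Omega\wedge\chi)$, where $\chi$ describes the required kinds.

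These formulas hold at $o$ and at no prop, guard or decoy. Their effect is therefore exactly the intended step, and $\mathsf{Regular}$ and $\mathsf{Intact}$ remain true. So does $\mathsf{Clean}$: rows of the workspace lie inside the main class, and a decoy is the only member of the main class in its $b$-class. Eventually $\mathsf{Halt}$ holds as well.

*If $\gamma$ is attainable, then the program halts.* Take any sequence of moves after which $\gamma$ holds.

1. *No letter state is ever deleted.* A move that deletes a state deletes all states of the same kind. Every possible kind of letter state is $\kappa_u$ for some prop $u$. The $z$-class of $u$ contains only $u$, $g_u$ and their descendants, and proper descendants of $u$ have smaller depth vectors than $u$. Once $\kappa_u$ disappears from this class, it cannot return. All states satisfying the atom $g_u$ lie in this class, so $\mathsf{Intact}$ would fail.

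2. *No prop is ever copied.* By 1, a copy of $u$ would survive in the $z$-class of $u$. Its kind differs from $\kappa_u$, so $\mathsf{Intact}$ would fail.

3. *All copies made in the main class are regular.* By 1, an irregular copy would survive and violate $\mathsf{Regular}$.

4. *No decoy is ever copied.* By 3 and Table 1, a copy of a decoy with vector $\delta_i$ has vector $\delta_{i+1}$. It stays in the main class and in the $b$-class of the decoy, which also contains a prop. By 1, the decoy, its copy and the prop all survive, violating $\mathsf{Clean}$.

By 1 and 3, each move acts on the workspace as a row step, as a cheap step, or not at all. By 1, 2 and 4, each decoy $x_\tau$ has profile $\tau$ throughout.

Two states of the main class with equal profiles are 1-bisimilar, since they also share their $z$-class. A move of price 1 thus treats them alike. If it copied a non-permitted slot or cell of the workspace, it would also copy the decoy with that profile, contradicting 4. The sequence of steps is therefore disciplined.

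By 4, the mark witnessing $\mathsf{Halt}$ belongs to the workspace. Lemma 3.2 shows that the program halts, and Lemma 3.1 completes the reduction. ∎

**Corollary 3.4.** *On the instances of Theorem 3.3, no computable function of the input bounds the length of a shortest successful conversation.*

*Proof.* Moves whose price exceeds every depth have no effect. The other moves available in a model form a finite computable set. A computable bound would thus allow an exhaustive search. ∎

**Discussion.** Along any history in this construction, an agent hears at most two announcements. The computation can nevertheless continue forever, because every update keeps the states in which the announcement was not made, with their budgets unspent.

The successful conversation uses only formulas of $\mathcal H$, while the converse direction allows all of $\mathcal L^\infty$. The theorem therefore holds for every speaker's language between the two.

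### 3.3 Goals without unbounded knowledge

The formulas $\mathsf{Intact}$ and $\mathsf{Clean}$ use $K^\infty$ in an essential way. We can replace it by announcements inside the goal, which turn the property being tested into a visible change of depth.

**Theorem 3.5.** *Attainability is also $\Sigma^0_1$-complete for finite unambiguous models with four agents and depths at most 3, and goals in $\mathcal L$.*

*Proof.* Keep the same model. In this proof every knowledge operator has an argument of depth 0, so we may read $\Diamond_e$ as $\neg K_e\neg$. The same applies to $\mathsf{main}$, $\mathsf{Halt}$ and $\mathsf{Regular}$.

A guard is copied only at price 1. Its copy satisfies $E_c^0$ and stays in the $b$-class of $o$. Define
$$\begin{aligned}
\mathsf{Uncopied}&=\Big\langle o\vee\bigvee_u\big(g_u\wedge\neg K_z(g_u\vee\kappa_u)\big)\Big\rangle K_b(o\vee E_c^1),\\
\mathsf{Present}&=\Big\langle o\vee\bigvee_u(g_u\wedge\Diamond_z\kappa_u)\Big\rangle\bigwedge_u\Diamond_b(g_u\wedge E_c^0).
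\end{aligned}$$
At $o$, the first formula says that no copy of a guard exists and that no guard has a proper descendant of its prop in its $z$-class. Given this, the second says that all guards and props still exist. Together they imply $\mathsf{Intact}$. With $\mathsf{Regular}$, they give claims 1–3 in the proof of Theorem 3.3. Assume these three formulas hold. It remains to test whether a decoy has been copied.

The *twin* of a decoy is the prop of the same kind in its $b$-class. For $i=1,2$, let $\mathsf{Twin}_i=\Delta_i\wedge\bigvee_u\Diamond_z g_u$, where $u$ ranges over the twins with vector $\delta_i$. It holds exactly at those twins. Define
$$\begin{aligned}
\mathsf{Clean}_1&=\langle\neg\Delta_3\rangle\,\langle o\vee(\mathsf{main}\wedge\Delta_2)\rangle\,\langle o\vee(\mathsf{Twin}_1\wedge\Diamond_b\Delta_3)\rangle\,\mathsf{Uncopied},\\
\mathsf{Clean}_2&=\Big\langle o\vee\Big(\mathsf{Twin}_2\wedge\bigvee_{\ell\text{ a letter}}\big(\ell\wedge\Diamond_b(\ell\wedge\Delta_3)\big)\Big)\Big\rangle\,\mathsf{Uncopied}.
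\end{aligned}$$

In $\mathsf{Clean}_1$, the first announcement deletes all marks. The second creates marks in exactly the $b$-classes that contain a cell of the main class. For the $b$-class of a slot decoy, this happens exactly when the decoy has been copied. The third announcement copies the twins of those decoys. So $\mathsf{Clean}_1$ holds exactly when no slot decoy has been copied.

The $b$-class of a cell decoy initially has no mark with the decoy's letter, since otherwise its profile would be permitted. As no prop has been copied, it has such a mark now exactly when the decoy has been copied. So $\mathsf{Clean}_2$ holds exactly when no cell decoy has been copied.

Take as goal the conjunction of $\mathsf{Halt}$, $\mathsf{Regular}$, $\mathsf{Uncopied}$, $\mathsf{Present}$, $\mathsf{Clean}_1$ and $\mathsf{Clean}_2$. It yields claims 1–4, and it holds after the successful conversation of Theorem 3.3. ∎

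## 4 Decidability at depth two

The simulation passes information between old rows through marks on cells. A mark is a third-generation copy, and by Lemma 2.3 such copies require depth 3. We show that without them, finite automata can follow a conversation.

**Theorem 4.1** (Decidability). *Attainability is decidable for finite unambiguous models with depths at most 2, for any number of agents and any goal in $\mathcal L^\infty$.*

*Proof.* We use two facts about monadic second-order logic (MSO) over finite words: it can describe the runs of a finite automaton, and its satisfiability problem is decidable [12].

By Lemma 2.3, histories have length at most 2. States with a history of length 1 have depths at most 1, and those with a history of length 2 have all depths 0. Moves of price above 2 have no effect, and moves of price 2 copy only initial states.

Only finitely many kinds can occur. Hence there are finitely many *types*, where the type of a state consists of its kind and the contents of all its classes. Encode each move by one of the following instructions:

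- price 0, with the set of kinds selected;
- price 1, with the set of types selected;
- price 2, with the set of initial states selected.

A word of $n$ instructions determines models $M_0=M,M_1,\dots,M_n$, whether or not the instructions describe legal moves. We first show that these models are MSO-definable in the word.

*Records.* By Lemma 2.3, a class of an agent is specified by one of its initial classes and a view. The *global record* at time $t$ lists the initial states present in $M_t$ and the content of each class with empty view. For $1\le i\le t$, the *record of $i$* at time $t$ lists the price of move $i$, the states $s$ such that $(s,(i))$ is present in $M_t$, and the content of each class with view $(i)$. Records range over a finite computable set.

The global record determines the type of each initial state. At $(s,(i))$, every view is empty or equal to $(i)$. So the type of this state is determined by $s$, the global record and the record of $i$. No other states are ever copied.

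Suppose that move $t+1$ has positive price. The states it creates have the form $(s,(t+1))$ or $(s,(i,t+1))$. If a new state has view $(i)$ for some agent, where $i\le t$, then it is a copy of a state $(s,(i))$. Consequently:

- the next record of $i$ is a function of its current record, the global record and the instruction;
- the next global record and the first record of $t+1$ are functions of the global record, the instruction and the *set* of current records of $1,\dots,t$.

Both statements also hold at price 0, where the move removes certain kinds everywhere.

A deterministic finite automaton can therefore maintain the global record and the set of current records. Given a distinguished position $i$, it can also maintain the record of $i$.

*Defining the models.* A state is present in $M_t$ if it is initial or was created by time $t$, and no price-0 instruction has since removed its kind. The creation of $(s,(i))$ is determined by instruction $i$ and the global record before it. The creation of $(s,(i,j))$ is determined by instruction $j$, the global record before it, and the record of $i$ before it. Presence is thus MSO-definable, with $i,j,t$ as position variables.

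By Lemma 2.3, so are kinds and the relations $\sim_a$. A quantifier over states becomes a finite choice of origin and history length, followed by at most two quantifiers over positions. Hence every first-order property of $M_t$ translates effectively into MSO.

*Legality and the goal.* The actual state at time $t$ is definable. Its history consists of the first move of positive price that some agent hears at the actual state, followed by the next such move, as far as these have occurred.

An instruction of price 0 or 1 describes a legal move exactly when it selects the kind or type of the actual state. An instruction of price 2 with set $X$ does so exactly when the members of $X$ are present and $X$ contains every present initial state that is 2-bisimilar to the actual state or to a member of $X$. In that case, the move selects the closure of $X$ and the actual state under 2-bisimilarity. All these conditions are first-order.

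The truth of $\gamma$ is first-order too. For announcement operators, this follows by induction, because $M\mid\varphi$ is first-order interpretable in two copies of $M$ once $\varphi$ has been translated; see (1) in Appendix A.

We obtain an MSO sentence that holds in exactly the words describing legal sequences of moves after which $\gamma$ is true. By Lemma 2.2, it suffices to test its satisfiability and to check the empty conversation. ∎

## 5 An alternate treatment of prices

The decoys work because an announcement of price 1 cannot separate 1-bisimilar states. We now remove that restriction and keep everything else. A **free move** is defined as in Definition 3, except that it may select any set of states containing the actual state, whatever its price.

**Theorem 5.1.** *Given a finite unambiguous pointed model with arbitrary depths and a goal $\gamma\in\mathcal H^\infty$, it is decidable whether some sequence of free moves makes $\gamma$ true.*

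*Proof.* We reduce to finite satisfiability for guarded fixpoint logic, which is decidable [7].

Let $D$ be the largest depth. For a word $\pi$ over $\{1,\dots,D\}$, let $M^\pi$ be the result of making moves with these prices, selecting all states each time. By Lemma 2.3, every sequence of free moves produces a submodel of some $M^\pi$ that contains its actual state. Conversely, a final free move of price 0 produces any such submodel. We must decide whether one of them satisfies $\gamma$.

*Shapes.* The actual state of $M^\pi$ has a history $e_1<\dots<e_m$ with $m\le D$. We try each of the finitely many possible sequences of prices for this history.

Give every other position of $\pi$ the *colour* $(j,p)$, where $p$ is its price and $j$ is the number of positions $e_i$ before it. Such a move does not copy the actual state, so $p$ must exceed all depths at the actual state after $e_1,\dots,e_j$. This is the only constraint on these positions, and we allow only colours that meet it.

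The *shape* of a state is its origin together with its history, in which each $e_i$ is kept as a name and every other position is replaced by its colour. Histories have length at most $D$, so the possible shapes form a finite computable set.

For each shape $\sigma$, introduce a relation $R_\sigma$ with one argument for each coloured entry. It records which states of shape $\sigma$ belong to the submodel. We try all truth values for the nullary relations, with the one for the actual state set to true.

*The translation.* By Lemma 2.3, the shape determines the kind. Two states are $a$-equivalent exactly when their origins are, their views consist of the same sequence of names and colours, and the corresponding arguments are equal.

Rewrite $K_a$ in terms of $K^\infty_a$ and depth atoms. Translate a formula $\psi$ at shape $\sigma$ into $\psi_\sigma(\bar x)$, evaluating atoms from $\sigma$, commuting with Boolean connectives, and setting
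$$(K_a^\infty\psi)_\sigma(\bar x)=\bigwedge_{\sigma'}\forall\bar y\,\big(R_{\sigma'}(\bar v)\to\psi_{\sigma'}(\bar v)\big).$$
Here $\sigma'$ ranges over the shapes with an $a$-equivalent origin and a matching view. The tuple $\bar v$ has the corresponding variables of $\bar x$ at the entries that $a$ hears, and fresh variables $\bar y$ elsewhere. This quantification is guarded.

Take the translation of $\gamma$ at the actual state. Using a new binary relation $\prec$, add guarded sentences stating that

- each element has at most one colour;
- the arguments of each $R_\sigma$ have the colours prescribed by $\sigma$; and
- consecutive arguments of each $R_\sigma$ are related by $\prec$.

Finally, add the guarded fixpoint sentence
$$\forall x\,\big[\mathrm{lfp}_{W,x}\ \forall y\,(y\prec x\to W(y))\big](x),$$
which on finite structures says that $\prec$ is acyclic.

*Correctness.* A submodel of $M^\pi$ satisfying $\gamma$ gives a finite model of these sentences. Its elements are the coloured positions in their usual order, with an uncoloured element added if there are none.

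Conversely, take a finite model. Order its coloured elements first by the component $j$ of their colour, and then by a linear extension of $\prec$. Insert $e_1,\dots,e_m$ between the blocks. This gives a word $\pi$ in which every tuple of every $R_\sigma$ denotes a state of $M^\pi$. These states form a submodel satisfying $\gamma$ at the actual state. ∎

**Conclusion.** On finite models where agents know their own depths, what a truthful speaker can achieve in **DPAL** is decidable up to depth 2 and undecidable from depth 3 on. For announcement-free goals, decidability returns when the price of a move no longer limits the set it can select. Our proofs do not settle the general problem for goals in $\mathcal H$, for initial depths that are the same in all states, or for ambiguous depths bounded by 2.

## A Proofs for Section 2

In an unambiguous model, Definition 1 gives, for all states of $M\mid\varphi$,
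$$(i,s)\sim'_a(j,t)\iff s\sim_a t\ \text{ and }\ \big(i=j\text{ or }d(a,s)<d(\varphi)\big).\tag{1}$$
In particular, the updated model is unambiguous.

*Proof of Lemma 2.1.* We prove invariance by induction on the formula, for all $k$ and all pairs of models. Only the case $[\varphi]\psi$ is nonstandard.

We claim that if $s$ and $t$ are $(m+d(\varphi))$-bisimilar, then $(i,s)$ exists in its updated model exactly when $(i,t)$ does, and the two are $m$-bisimilar. The statement about existence is the induction hypothesis for $\varphi$. The kinds agree because those of $s$ and $t$ do. The conditions on classes follow from (1) by induction on $m$. Taking $m=d(\psi)$ and applying the hypothesis for $\psi$ proves the case.

Conversely, in a finite model each class of $k$-bisimilar states is defined by its usual characteristic formula, built from kinds and the operators $K^\infty_a$ and of depth at most $k$. Take the disjunction over the required classes, and conjoin a tautology of depth $k$. ∎

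*Proof of Lemma 2.2.* Suppose $d(\varphi)=0$. By (1), no state $(1,s)$ is linked to a state $(0,t)$. The part containing the actual state is therefore the restriction of $M$ to $\varphi$.

Suppose $d(\varphi)>0$. Identify $(0,s)$ with $s$ and regard $(1,s)$ as its copy. If no agent hears at $s$, then $(1,s)$ has the same kind and the same classes as $(0,s)$. Identifying these two states is a bisimulation, and by (1) the result is the model of Definition 3.

By Lemma 2.1, bisimilar pointed models satisfy the same formulas, and the sets selected by moves of price $p$ are exactly the extensions of true formulas of depth $p$. Induction on the length of the conversation gives the second statement. ∎

*Proof of Lemma 2.3.* Whether an agent hears a move depends only on the price and on its current depth, which gives the first statement. The second follows by induction on the moves: the copies of a class form a new class exactly when the move is appended to the agent's view, and deletions only restrict the relations.

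For the last statement, let $m$ be the largest depth at a state copied at price $p$, so that $1\le p\le m$. At the copy, agents who hear have depth at most $m-p$, and the others have depth at most $p-1$. Both bounds are less than $m$. ∎

## B Queue programs

*Proof of Lemma 3.1.* Take a deterministic Turing machine started on a blank one-way tape. Write its configuration at time $t\ge0$ as a word $Z_t$ of $t+2$ tape squares, with the machine's state attached to the scanned square.

Each symbol of the queue program has a data component and a control component. The data components spell $Z_0\#Z_1\#Z_2\#\cdots$. The control component stores the last three data symbols read and the current phase.

The program writes $Z_0$ without reading. Having written $Z_t$, it proceeds in three phases.

1. It writes $\#$ while reading the first entry of $Z_t$.
2. For $i=1,\dots,t+2$, it writes entry $i$ of $Z_{t+1}$ while reading entry $i+1$ of $Z_t\#$. The entry written is determined by entries $i-1$, $i$ and $i+1$ of $Z_t$, with the evident conventions at the two ends. This phase ends when $\#$ is read.
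3. It writes the last entry of $Z_{t+1}$, which is blank, without reading.

Entries are read in order, each after it has been written. The last symbol written determines whether the next step reads. These rules therefore define a queue program. Let it write $\mathsf{halt}$ after writing a square that carries the halting state. It then halts exactly when the machine does. ∎
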